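# Uniform Optimality up to Sharp Constants in Parallel Sequential Change Detection with Heterogeneous Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel sequential change detection, streams are deactivated so that a posterior risk stays below a level $\alpha$ at all times, while as few pre-change streams as possible are lost. For identical streams, deactivating the most suspicious ones is known to be optimal at every time. We show that for heterogeneous streams this rule can be worse than optimal by a factor proportional to the number of streams, and we determine what can be achieved instead. The streams are independent with a common change point prior, their observation laws may differ arbitrarily, and procedures may be randomized. First, for every risk that increases with the active set, one procedure has at most $e$ times the minimal expected loss at all times simultaneously. Second, for submodular risks, a simple randomized rule that uses only the current posteriors has at most $\alpha/(\alpha-\beta)$ times the loss of any procedure with level $\beta<\alpha$. Third, if the number of active post-change streams is controlled only in mean, the factor improves to $(\alpha/\beta)\log\{\alpha/(\alpha-\beta)\}$. In the worst case over models, the first constant is optimal among all procedures. The other two are optimal among rules that do not use the laws of future observations.

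## 1 Introduction

Sequential change detection for one data stream has an exact optimality theory [1, 2]. In many applications there are numerous streams, each with its own change point, and a stream is withdrawn for good once a change is declared. Examples are test items that may leak [3] and radio channels that may become occupied [4]. The risk then concerns the whole collection of streams. See [5] for a review and [6] for a non-Bayesian treatment.

A strong notion of optimality for this problem is *uniform optimality*: among the procedures that control the risk at all times, a single one is best at every time. Chen and Li [3] proved that the myopic rule, which deactivates the streams with the largest posterior change probabilities, has this property under local false non-discovery rate control. Lu, Chen and Li [7] extended the result to general priors and a broad class of symmetric risks.

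Both theorems require all streams to share the same known pre- and post-change distributions. This fails as soon as signal strengths differ, as they do in the case study of [7]. For such streams, [7] proves optimality only one step ahead. To our knowledge, no finite-sample comparison with the optimum at every time has been available.

We show that uniform optimality survives heterogeneity up to constants that depend neither on the number of streams, nor on time, nor on the distributions. Throughout, the streams are independent and have a common prior. The loss is the expected number of pre-change streams that have been deactivated, suitably normalized. Our contributions are as follows.

- For every monotone risk, one randomized procedure is within a factor $e$ of the optimum at all times (Theorem 1). No smaller constant works for all models (Theorem 4).
- For submodular risks, a randomized rule based on the current posteriors is within a factor $\alpha/(\alpha-\beta)$ of every procedure with the stricter level $\beta$. A similar bound holds along sample paths. With other constants, the rule covers all four non-detection risks of [7] (Theorem 2). The myopic rule has no such guarantee (Counterexample 1).
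- When the number of active post-change streams is controlled in mean, a decentralized rule attains a factor that is logarithmic in $\alpha/(\alpha-\beta)$ (Theorem 3). This factor and $\alpha/(\alpha-\beta)$ are optimal among rules that do not use future observation laws (Theorem 4).

The proofs connect the problem to online covering, and several devices come from that literature. Randomized geometric budgets and the constant $e$ appear in search games, online bidding and incremental optimization [8, 9, 10]. Sampling inversely to cost goes back to Pitt [11]; see also [12]. Comparison with a more constrained competitor is due to Sleator and Tarjan [13]. The exponential update in Algorithm 3 follows the primal–dual method of [14, 15]. In the present problem costs are unobserved and change over time, and deactivation destroys data. Lemmas 1–3 deal with these features, and Lemma 4 realizes covering problems inside the model of [7].

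Section 2 sets up the problem, Section 3 gives the procedures, and Section 4 states their properties. Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Model Assumptions

Write $\langle K\rangle=\{1,\dots,K\}$. Stream $k$ has a change point $\tau_k\in\{0,1,\dots,\infty\}$ and observations $X_{k,1},X_{k,2},\dots$ in a standard Borel space. It is post-change at time $t$ if $\tau_k<t$. The following assumption is in force throughout.

**Assumption 1.**

(a) The sequences $(\tau_k,X_{k,1},X_{k,2},\dots)$, $k\in\langle K\rangle$, are independent.

(b) $\mathbb P(\tau_k=s)=\pi_s$ for all $k$, and $\bar\pi_t:=\mathbb P(\tau_k\ge t)>0$ for all finite $t$.

(c) The law of $(X_{k,1},\dots,X_{k,t})$ given $\tau_k=s$ is the same for all $s\ge t$.

Part (c) says that the data do not anticipate the change. It holds in the model of [7], where the observations are conditionally independent with arbitrary pre- and post-change densities $p_{k,t}$ and $q_{k,t}$. It also allows serial dependence and unknown parameters drawn from stream-specific priors.

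For every $k$ and $t$, define
$$W_{k,t}=\mathbb P(\tau_k<t\mid X_{k,1},\dots,X_{k,t}),\qquad Q_{k,t}=\frac{W_{k,t}}{1-W_{k,t}}.$$

### 2.2 Parallel Sequential Change Detection Procedures

A procedure $\delta$ chooses active sets $\langle K\rangle=S_1\supset S_2\supset\cdots$. At time $t$ it observes $X_{k,t}$ for $k\in S_t$ and then selects $S_{t+1}$. Unlike [7], we let it use a random seed that is independent of the streams. By independence, $W_{k,t}$ is the posterior change probability of an active stream given everything observed.

Let $N_k=\sup\{t:k\in S_t\}$. The number of false detections up to time $t$ is
$$F_t(\delta)=\sum_k\mathbf 1(N_k\le t,\ \tau_k\ge N_k).$$

A *rule* assigns a procedure to each model. It is *causal* if its decisions up to time $t$ depend on the model only through the laws of $(\tau_k,X_{k,1},\dots,X_{k,t})$, $k\in\langle K\rangle$. The myopic rule is causal.

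### 2.3 Performance Measures and Optimality Criteria

The risk at time $t$ is $r_t(S_{t+1})$, where $r_t(S)$ is a measurable function of $S$ and $(W_{k,t})_{k\in S}$ with $r_t(\varnothing)=0$. For $\alpha>0$, let $\mathcal D_\alpha$ be the class of procedures with $r_t(S_{t+1})\le\alpha$ a.s. for all $t$.

The risk is *monotone* if $r_t(S)\le r_t(S')$ whenever $S\subset S'$. It is *submodular* if it is monotone and, for $k\notin S$, the increment $r_t(S\cup\{k\})-r_t(S)$ is nonincreasing in $S$. No symmetry between streams is required.

We define the loss and its optimal value by
$$\Lambda_t(\delta)=\sum_{k=1}^K\mathbb P(N_k\le t\mid\tau_k\ge t),\qquad v_t(\alpha)=\inf_{\delta\in\mathcal D_\alpha}\Lambda_t(\delta).$$
The loss determines the usual performance measures. In particular, it determines the mean of the utility $\mathrm{IARL}_t$ of [7], which is the posterior mean of $\sum_{k\in S_{t+1}}\mathbf 1(\tau_k>t)$.

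**Proposition 1.** *For every procedure, with the convention $(\infty-\infty)_+=0$,*
$$\mathbb E\,\mathrm{IARL}_t=\bar\pi_{t+1}(K-\Lambda_t),\qquad \mathbb EF_t=\bar\pi_t\Lambda_t+\sum_{n=1}^{t-1}\pi_n\Lambda_n,$$
$$\mathbb E\sum_k(\tau_k-N_k)_+=\sum_{t\ge1}\bar\pi_{t+1}\Lambda_t .$$

**Definition 1.** A procedure $\delta\in\mathcal D_\alpha$ is *$c$-uniformly optimal* if $\Lambda_t(\delta)\le c\,v_t(\alpha)$ for all $t$.

For $c=1$ this is uniform optimality for the utility $\mathrm{IARL}_t$. By Proposition 1, a $c$-uniformly optimal procedure is also within a factor $c$ of the optimum for the expected number of false detections at every horizon, and for the expected total run length lost.

We write $u_t(\delta)=1-\Lambda_t(\delta)/K$ for the fraction of pre-change streams retained, and $u_t^*=1-v_t(\alpha)/K$.

### 2.4 Examples of Risk Measures

Let $\Theta_t$ be a random set that contains each $k$ independently with probability $W_{k,t}$. Write $\mathsf P$ and $\mathsf E$ for probability and expectation over $\Theta_t$ alone. The four non-detection risks of [7] are as follows.

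| Risk | $r_t(S)$ | Type |
|---|---|---|
| Incremental average detection delay (IADD) | $\sum_{k\in S}W_{k,t}$ | submodular |
| Local family-wise error rate (LFWER) | $1-\prod_{k\in S}(1-W_{k,t})$ | submodular |
| Generalized LFWER ($\mathrm{GLFWER}_m$) | $\mathsf P(\lvert S\cap\Theta_t\rvert\ge m)$ | monotone |
| Local false non-discovery rate (LFNR) | $\sum_{k\in S}W_{k,t}/(\lvert S\rvert\vee1)$ | not monotone |

## 3 Proposed Sequential Decision Procedures

### 3.1 A Procedure for General Monotone Risks

Fix $\alpha$, and write $v_t=v_t(\alpha)$, $v_0=0$ and $v_\infty=\lim_t v_t$. Suppose for the moment that deactivated streams remain visible. Then for each $t\le\infty$, backward induction gives a procedure $\delta^t$ that controls the risk and has loss at most $v_t$ up to time $t$ (Lemma 2).

Let $D^t_n$ be the set that $\delta^t$ has deactivated by time $n\wedge t$, with $D^0_n=\varnothing$. For a budget $b\ge0$, let $T(b)=\max\{t\le\infty:v_t\le b\}$.

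**Algorithm 1** (procedure $\delta_{\rm E}$).

1. Draw $U$ uniformly from $[0,1]$ and set $b_j=e^{j+U}$ for $j\in\mathbb Z$.
2. At time $n$, simulate the next observation of each deactivated stream from its conditional law given its own real and simulated past.
3. Using the completed data, let $S_{n+1}$ be the complement of
$$D_n=D_n^{T(0)}\cup\bigcup_{j:\ b_j<e\,v_n}D_n^{T(b_j)} .$$

This procedure uses the whole model, and the backward induction is exponential in $K$. The next two procedures are causal and avoid that computation.

### 3.2 Deactivation in Proportion to Posterior Odds

For a set $A$ with $r_t(A)>\alpha$, define a probability vector of *risk shares* $(\sigma_k)_{k\in A}$ by
$$\sigma_k=\begin{cases}\{r_t(A\cap\langle k\rangle)-r_t(A\cap\langle k-1\rangle)\}/r_t(A)&\text{for a submodular risk},\\[2pt] \mathsf E\big[\mathbf 1(k\in\Theta_t)/|A\cap\Theta_t|\ \big|\ |A\cap\Theta_t|\ge m\big]&\text{for }\mathrm{GLFWER}_m,\\[2pt] W_{k,t}/\sum_{j\in A}W_{j,t}&\text{for LFNR}.\end{cases}$$

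**Algorithm 2** (procedure $\delta_{\rm R}$, at time $t$).

1. Set $A=\{k\in S_t:W_{k,t}<1\}$.
2. While $r_t(A)>\alpha$, compute the shares of $A$, draw $k\in A$ with probability proportional to $\sigma_k/(1-W_{k,t})$, and remove it from $A$.
3. Output $S_{t+1}=A$.

By construction, $\delta_{\rm R}\in\mathcal D_\alpha$. For IADD and LFNR, streams are drawn in proportion to their odds $Q_{k,t}$. Equivalently, they are removed in decreasing order of $Q_{k,t}/E_{k,t}$, where the $E_{k,t}$ are independent standard exponential variables. A step then takes $O(K\log K)$ operations, as for the myopic rule.

### 3.3 A Decentralized Procedure for Control in Mean

Let $\bar{\mathcal D}_\alpha$ be the class of procedures with $\mathbb E\sum_{k\in S_{t+1}}W_{k,t}\le\alpha$ for all $t$. For $\theta\in(0,1)$, put
$$h(\theta)=\frac1\theta\log\frac1{1-\theta},\qquad \psi(y)=\frac{\{1-(1-\theta)e^{\theta y}\}_+}{\theta}.$$
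The function $\psi$ decreases from $\psi(0)=1$ to $\psi(h(\theta))=0$.

**Algorithm 3** (procedure $\delta_{\rm M}$, with parameters $\alpha,\theta$).

1. Draw independent uniform variables $\xi_k$ on $(0,1)$, and set $Y_{k,0}=0$.
2. At time $t$, let $\lambda_t$ be the smallest $\lambda\ge0$ for which
$$m_t(\lambda):=\sum_k\mathbb E\big[W_{k,t}\,\psi(Y_{k,t-1}+\lambda Q_{k,t});\,W_{k,t}<1\big]\le\alpha .$$
3. Set $Y_{k,t}=Y_{k,t-1}+\lambda_tQ_{k,t}$, or $Y_{k,t}=\infty$ if $W_{k,t}=1$. Keep stream $k$ if and only if $\xi_k<\psi(Y_{k,t})$.

The function $m_t$ is continuous and decreases to zero, so $\lambda_t$ exists and $\delta_{\rm M}\in\bar{\mathcal D}_\alpha$. The $\lambda_t$ are deterministic, so each stream is stopped using only its own data.

## 4 Theoretical Properties of Proposed Methods

### 4.1 Uniform Optimality up to the Factor $e$

**Theorem 1.** *Suppose that Assumption 1 holds and the risk is monotone.*

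(i) *The procedure $\delta_{\rm E}$ is $e$-uniformly optimal.*

(ii) *For each $\gamma\in(0,1]$, there is an $(e+\gamma)$-uniformly optimal procedure that also satisfies $u_t\ge\gamma(u_t^*)^2/(32e)$ for all $t$.*

Part (i) is informative as long as $v_t<K/e$. Part (ii) adds a guarantee for late times, when even the optimum retains few streams.

### 4.2 Guarantees for the Causal Procedures

**Theorem 2.** *Suppose that Assumption 1 holds and $0<\beta<\alpha$. Run $\delta_{\rm R}$ at level $\alpha$.*

(i) *Let the risk be submodular and put $\varepsilon=1-\beta/\alpha$. For every $\delta\in\mathcal D_\beta$,*
$$\Lambda_t(\delta_{\rm R})\le\varepsilon^{-1}\Lambda_t(\delta)\quad\text{for all }t.\tag{1}$$
*If both procedures are run on the same streams with independent seeds, then for all $\gamma,x>0$,*
$$\mathbb P\Big\{F_t(\delta_{\rm R})\le\frac{1+\gamma}{\varepsilon}\Big(F_t(\delta)+\frac x\gamma\Big)\text{ for all }t\Big\}\ge1-e^{-x}.\tag{2}$$

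(ii) *Let the risk be $\mathrm{GLFWER}_m$, and let $\delta$ control $\mathrm{GLFWER}_{m'}$ at level $\beta$, where $1\le m'\le m$. Then (1) and (2) hold with $\varepsilon=(1-\beta/\alpha)(m-m'+1)/m$.*

(iii) *Let the risk be LFNR and $\alpha<1$. Then (1) holds for every $\delta\in\mathcal D_\beta$ with $\varepsilon=(1-\sqrt\omega)^2$, where $\omega=\beta(1-\alpha)/\{\alpha(1-\beta)\}$.*

The procedure $\delta_{\rm R}$ does not depend on $\beta$, so these bounds hold for all $\beta<\alpha$ at once. For example, under a submodular risk, no procedure improves on $\delta_{\rm R}$ by more than a factor of two in both the risk level and the expected number of false detections, at any horizon.

**Theorem 3.** *Suppose that Assumption 1 holds and $0<\beta<\alpha$. Run $\delta_{\rm M}$ with parameters $\alpha$ and $\theta=\beta/\alpha$. Then $\Lambda_t(\delta_{\rm M})\le h(\beta/\alpha)\,\Lambda_t(\delta)$ for all $\delta\in\bar{\mathcal D}_\beta$ and all $t$.*

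When $\alpha$ is large, the logarithmic factor carries over to almost sure control, up to an additive term.

**Corollary 1.** *Let the risk be IADD and $0<\beta<\alpha_0<\alpha-1$. There is a causal rule whose procedure $\delta'$ lies in $\mathcal D_\alpha$ and satisfies, for all $\delta\in\bar{\mathcal D}_\beta$ and all $t$,*
$$\Lambda_t(\delta')\le h(\beta/\alpha_0)\Lambda_t(\delta)+Kt\exp\{-(\alpha-\alpha_0-1)^2/(2\alpha)\}.$$

### 4.3 Sharpness of the Constants

In the next theorem, a *model* is a model of [7] with a geometric prior. The number of streams and the level $\alpha$ are chosen as part of the construction.

**Theorem 4.** *Let the risk be IADD. Parts (i)–(iii) also hold for LFWER.*

(i) *For every $c<e$, there is a model with no $c$-uniformly optimal procedure.*

(ii) *For every $c\ge1$ and $\eta>0$, there are a model and a time $t$ with $0<u_t^*\le\eta$ at which every $c$-uniformly optimal procedure has $u_t\le3c(u_t^*)^2$.*

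(iii) *Let $\theta\in(0,1)$ and $c<1/(1-\theta)$. There is a finite family of models, with common $K$, $\pi$ and $\alpha$, such that every causal rule with values in $\mathcal D_\alpha$ has $\Lambda_t>c\,v_t(\theta\alpha)$ in one of them, for some $t$.*

(iv) *The conclusion of (iii) holds for causal rules with values in $\bar{\mathcal D}_\alpha$ whenever $c<h(\theta)$.*

These are worst-case statements. The constructions use a small $\alpha$ and streams whose informativeness varies over time.

Two further examples, verified in Appendix C, show that the myopic rule must be replaced and that Theorem 1 needs monotonicity.

**Counterexample 1.** Let the risk be IADD, and consider the myopic rule of [7], which keeps as many streams as possible in increasing order of $W_{k,t}$. For each $\theta\in(0,1]$ there is $c_\theta>0$ with the following property. For all large $K$, there are time-homogeneous densities, a geometric prior, a level $\alpha$ and a time $t$ for which the myopic rule has $\Lambda_t>c_\theta K\,v_t(\theta\alpha)$.

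**Counterexample 2.** Let the risk be LFNR. For every finite $c$, there are a model and a level $\alpha$ with no $c$-uniformly optimal procedure. Hence the gap between $\beta$ and $\alpha$ in Theorem 2(iii) cannot be removed by any procedure.

## 5 Conclusions

For independent heterogeneous streams with a common prior and a monotone risk, the worst-case cost of using one procedure for all horizons is exactly a factor $e$. For submodular risks, random deactivation based on the current posteriors attains the best worst-case factor available to a causal rule.

Several questions remain. We do not claim that the constants for GLFWER and LFNR are sharp. The best constants may be smaller for time-homogeneous streams. Our results do not cover local false discovery rate constraints or dependent change points.

## Appendix

## A Proofs of Results in Sections 2 and 3

All observations are defined on the probability space, whether or not they are collected. Let $\mathcal G_n$ be generated by all seeds and all $X_{k,t}$ with $k\in\langle K\rangle$ and $t\le n$.

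**Lemma 1.** *Let $Z\ge0$ be $\mathcal G_n$-measurable. For every $t\ge n$,*
$$\mathbb E(Z\mid\tau_k\ge t)=\bar\pi_n^{-1}\,\mathbb E\{Z(1-W_{k,n})\}.$$

*Proof.* By Assumption 1(a) and (c), the law on $\mathcal G_n$ given $\tau_k=s$ is the same for all $s\ge n$. The left side therefore equals $\mathbb E(Z\mid\tau_k\ge n)$. By independence, $\mathbb P(\tau_k\ge n\mid\mathcal G_n)=1-W_{k,n}$. ∎

Denote this common value by $\mathbb E_kZ$, and write $\mathbb P_k$ for the corresponding probability. Then
$$\Lambda_t=\sum_k\mathbb P_k(N_k\le t)=\sum_{n\le t}\bar\pi_n^{-1}\,\mathbb E\sum_{k\in S_n\setminus S_{n+1}}(1-W_{k,n}).\tag{3}$$
In particular, $\Lambda_t$ and $v_t$ are nondecreasing in $t$.

*Proof of Proposition 1.* Lemma 1 gives $\mathbb P(N_k\le t<\tau_k)=\bar\pi_{t+1}\mathbb P_k(N_k\le t)$. This proves the first identity, and summing over $t$ proves the third. By (3), $\mathbb EF_t=\sum_{n\le t}\bar\pi_n(\Lambda_n-\Lambda_{n-1})$ with $\Lambda_0=0$. Summation by parts gives the second. ∎

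A *full-information procedure* is one in which $S_{n+1}\subset S_n$ is only required to be $\mathcal G_n$-measurable. Formula (3) holds for these procedures too.

**Lemma 2.**

(a) *Running a full-information procedure on the completed data of Algorithm 1, Step 2, gives an ordinary procedure with the same losses and the same law of the risk process.*

(b) *For each $1\le t\le\infty$, there is a full-information procedure $\delta^t$ with risk at most $\alpha$ and $\Lambda_n(\delta^t)\le v_t$ at all finite times $n\le t$.*

*Proof.* (a) Condition on all real and simulated values up to time $n-1$ and on the procedure's original seed. The completed observations at time $n$ are then independent. Each has the predictive law of its stream given that stream's completed past. For active streams this follows from Assumption 1(a), and for the others it holds by construction.

Hence the completed data have the same law as the real data, jointly with the seed. The risk and the sum inside the expectation in (3) involve only posteriors of streams in $S_n$, whose completed data are real. This proves (a).

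(b) For finite $t$, set $V^t_{t+1}=0$ and, for $n\le t$,
$$V^t_n(S)=\min_{S'\subset S,\ r_n(S')\le\alpha}\Big\{\bar\pi_n^{-1}\sum_{k\in S\setminus S'}(1-W_{k,n})+\mathbb E\big(V^t_{n+1}(S')\mid\mathcal G_n\big)\Big\}.$$
The minimum is over a finite family that contains $\varnothing$. Let $\delta^t$ choose minimizers, breaking ties in a fixed order, and deactivate everything after time $t$. By (3) and backward induction, it minimizes $\Lambda_t$ among full-information procedures that control the risk. By (a), the minimum $\mathbb EV_1^t(\langle K\rangle)$ equals $v_t$.

The variables $V_n^t(S)\in[0,K/\bar\pi_n]$ increase with $t$. By monotone convergence, their limits $V_n^\infty(S)$ satisfy the same recursion. Let $\delta^\infty$ choose its minimizers. Iterating the recursion and using $V^\infty_{n+1}\ge0$ gives $\Lambda_n(\delta^\infty)\le\mathbb EV_1^\infty(\langle K\rangle)=v_\infty$. ∎

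## B Proofs of Results in Sections 4.1 and 4.2

### B.1 Proof of Theorem 1

By Lemma 2(a), we may work with full-information procedures.

(i) The sets $D_n$ increase with $n$, so $\delta_{\rm E}$ is a procedure. If $v_n=0$, then $T(0)\ge n$. If $v_n>0$, the largest $b_j<ev_n$ satisfies $b_j\ge v_n$, so $T(b_j)\ge n$. In both cases $D_n\supset D_n^t$ for some $t\ge n$. Monotonicity gives $r_n(S_{n+1})\le\alpha$.

For every $b\ge0$ we have $\sum_k\mathbb P_k(k\in D_n^{T(b)})\le v_{T(b)}\le b$. A union bound conditional on $U$ therefore gives
$$\Lambda_n(\delta_{\rm E})\le\mathbb E\sum_{j\in\mathbb Z}b_j\mathbf 1(b_j<ev_n)=\int_{\mathbb R}e^x\,\mathbf 1(e^x<ev_n)\,dx=ev_n .$$

(ii) For $i\ge1$, put $s_i=T(K2^{-i}/(2e))$ and $t_i=T(K(1-2^{-i}))\ge s_i$. Define $\delta^{[i]}$ by its deactivated set at time $n$:

- $D_n$ if $n\le s_i$;
- $D_{s_i}\cup D_n^{t_i}$ if $s_i<n\le t_i$, where $D_0=\varnothing$;
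- $\langle K\rangle$ if $n>t_i$.

By monotonicity, $\delta^{[i]}$ controls the risk. For $n\le t_i$, part (i) gives
$$\Lambda_n(\delta^{[i]})\le K2^{-i-1}+K(1-2^{-i}),$$
so $u_n(\delta^{[i]})\ge2^{-i-1}$.

Now use $\delta^{[i]}$ with probability $p_i=\gamma2^{-i}/(4e)$, and $\delta_{\rm E}$ with the remaining probability. The procedure $\delta^{[i]}$ agrees with $\delta_{\rm E}$ up to time $n$ unless $2^{-i}<2ev_n/K$. The loss of the mixture is thus at most
$$ev_n+K\sum_{i:\,2^{-i}<2ev_n/K}p_i\le(e+\gamma)v_n .$$
If $u_n^*>0$, choose $i\ge1$ with $2^{-i}\le u_n^*\le2^{1-i}$. Then $n\le t_i$, and the mixture has $u_n\ge p_i2^{-i-1}\ge\gamma(u_n^*)^2/(32e)$. ∎

### B.2 Proof of Theorem 2

Run $\delta_{\rm R}$ and $\delta$ on the same streams with independent seeds. At a draw of Algorithm 2 at time $n$, let $A$ be the current set and let $B$ be the set $S_{n+1}$ chosen by $\delta$. Write $\sigma(C)=\sum_{k\in C}\sigma_k$.

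The next lemma rests on the following fact. Conditionally on being a false detection, the drawn stream has distribution $\sigma$.

**Lemma 3.** *Mark some of the draws, where the marking of a draw at time $n$ is determined by the data up to time $n$, the seed of $\delta$ and the earlier draws. Suppose that $\sigma(A\setminus B)\ge\varepsilon$ at every marked draw. Then*
$$\sum_k\mathbb P_k(k\text{ is removed at a marked draw by time }t)\le\varepsilon^{-1}\Lambda_t(\delta).$$
*If all draws are marked, then (1) and (2) hold.*

*Proof.* There are at most $K$ draws at each time. Order these potential draws chronologically, and let each use a fresh uniform variable. Just before a potential draw at time $n$, let $\mathcal H$ be generated by

- all data up to time $n$ and the seed of $\delta$;
- the earlier uniform variables;
- the indicators of whether each earlier detection of $\delta_{\rm R}$ was false.

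On the event $k\in A$, this information and the fresh uniform variable are functions of $\mathcal G_n$ and $(\tau_j)_{j\ne k}$. Given these, the event $\tau_k\ge n$ has probability $1-W_{k,n}$. Hence, when a draw takes place,
$$\mathbb P(k\text{ is drawn},\ \tau_k\ge n\mid\mathcal H)=\frac{\sigma_k}{\sum_{j\in A}\sigma_j/(1-W_{j,n})}.$$

Let $I$ indicate that a marked draw takes place and is a false detection. Let $I'\le I$ indicate that, in addition, the drawn stream is not in $B$. The last display gives
$$\mathbb E(I'\mid\mathcal H)\ge\varepsilon\,\mathbb E(I\mid\mathcal H).\tag{4}$$

Let $M_{k,n}\in\mathcal G_n$ be the event that $k$ is removed at a marked draw at time $n$. Let $N_k^\delta$ be the detection time under $\delta$. Take expectations in (4), sum over the draws at time $n$, and divide by $\bar\pi_n$. By Lemma 1,
$$\varepsilon\sum_k\mathbb P_k(M_{k,n})\le\sum_k\mathbb P_k(M_{k,n},\,N_k^\delta\le n).$$
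For fixed $k$ the events $M_{k,n}$ are disjoint. The sum of the right side over $n\le t$ is therefore at most $\Lambda_t(\delta)$, which proves the first claim.

Streams removed in Step 1 have $W_{k,n}=1$. They contribute nothing to (3), and a.s. nothing to $F_t$. So (1) follows when all draws are marked.

For (2), put $z=\{1-\varepsilon(1-e^{-\gamma})\}^{-1}$. By (4),
$$\mathbb E(z^Ie^{-\gamma I'}\mid\mathcal H)=1+(z-1)\mathbb E(I\mid\mathcal H)-z(1-e^{-\gamma})\mathbb E(I'\mid\mathcal H)\le1 .$$
The running product of the factors $z^Ie^{-\gamma I'}$ is thus a nonnegative supermartingale.

If $I'=1$ at time $n$, the drawn stream satisfies $N_k^\delta\le n\le\tau_k$, so it is also a false detection of $\delta$. Each stream is drawn at most once. Up to time $t$, therefore, the $I$'s sum to $F_t(\delta_{\rm R})$ and the $I'$'s sum to at most $F_t(\delta)$. By Ville's inequality, with probability at least $1-e^{-x}$,
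$$F_t(\delta_{\rm R})\log z\le\gamma F_t(\delta)+x\quad\text{for all }t.$$
Finally, $\log z\ge\varepsilon(1-e^{-\gamma})\ge\varepsilon\gamma/(1+\gamma)$. ∎

*Proof of Theorem 2.* (i) By submodularity and telescoping,
$$\begin{aligned}r_n(A)\,\sigma(A\cap B)&\le\sum_{k\in A\cap B}\big\{r_n(A\cap B\cap\langle k\rangle)-r_n(A\cap B\cap\langle k-1\rangle)\big\}\\&=r_n(A\cap B)\le r_n(B)\le\beta .\end{aligned}$$
Since $r_n(A)>\alpha$, we get $\sigma(A\setminus B)\ge1-\beta/\alpha$. Apply Lemma 3 with all draws marked.

(ii) Condition on $|A\cap\Theta_n|\ge m$, an event of $\mathsf P$-probability greater than $\alpha$. The event $|B\cap\Theta_n|<m'$ then has conditional probability at least $1-\beta/\alpha$. On both events, a fraction at least $1-(m'-1)/m$ of $A\cap\Theta_n$ lies outside $B$. Hence $\sigma(A\setminus B)\ge\varepsilon$, and Lemma 3 applies.

(iii) At a draw at time $n$, put
$$G=\sum_{k\in A}(1-W_{k,n})>0,\qquad H=\sum_{k\notin A}(1-W_{k,n}).$$
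The inequalities $r_n(A)>\alpha$ and $r_n(B)\le\beta$ give
$$\sum_{k\in A}W_{k,n}>\frac{\alpha}{1-\alpha}G,\qquad\sum_{k\in B}W_{k,n}\le\frac\beta{1-\beta}(G+H).$$
Thus $\sigma(A\cap B)\le\omega(G+H)/G$.

Call the first draw with $G<\sqrt\omega\,(G+H)$ *critical*, and mark all draws before it. At a marked draw, $\sigma(A\setminus B)\ge1-\sqrt\omega$. By Lemma 3, the contribution $\Lambda_t'$ of marked draws to $\Lambda_t(\delta_{\rm R})$ is at most $\Lambda_t(\delta)/(1-\sqrt\omega)$.

Let $\nu\le\infty$ be the time of the critical draw, and let $A^*,G^*,H^*$ be the values at that draw. Put $c=\sqrt\omega/(1-\sqrt\omega)$, so that $G^*\le cH^*$. Using Lemma 1 twice,
$$\begin{aligned}\Lambda_t(\delta_{\rm R})-\Lambda'_t&\le\sum_k\mathbb P_k(\nu\le t,\,k\in A^*)=\sum_{n\le t}\bar\pi_n^{-1}\mathbb E(G^*;\nu=n)\\&\le c\sum_{n\le t}\bar\pi_n^{-1}\mathbb E(H^*;\nu=n)=c\sum_k\mathbb P_k(\nu\le t,\,k\notin A^*)\le c\Lambda_t'.\end{aligned}$$
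Since $1+c=(1-\sqrt\omega)^{-1}$, the claim follows. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $h=h(\theta)$. Lemma 1 gives $\mathbb P_k(W_{k,n}=1)=0$ and, for $\mathcal G_n$-measurable $Z\ge0$,
$$\mathbb E_k(Q_{k,n}Z)=\bar\pi_n^{-1}\mathbb E(W_{k,n}Z;\,W_{k,n}<1).\tag{5}$$

On $[0,h)$ we have $\psi'=\theta\psi-1$, and $\psi=0$ afterwards. Hence $1-\psi(y)=y\wedge h-\theta\int_0^y\psi$, and
$$\Lambda_t(\delta_{\rm M})=\sum_k\mathbb E_k(Y_{k,t}\wedge h)-\theta\sum_k\mathbb E_k\int_0^{Y_{k,t}}\psi(y)\,dy .\tag{6}$$

Split the integral at $Y_{k,1},\dots,Y_{k,t-1}$ and use (5). Since $m_n(\lambda)>\alpha$ for $\lambda<\lambda_n$,
$$\sum_k\mathbb E_k\int_0^{Y_{k,t}}\psi(y)\,dy=\sum_{n\le t}\bar\pi_n^{-1}\int_0^{\lambda_n}m_n(\lambda)\,d\lambda\ge\alpha\sum_{n\le t}\frac{\lambda_n}{\bar\pi_n}.$$

For the first term of (6), observe that
$$Y_{k,t}\wedge h\le h\,\mathbf 1(N_k^\delta\le t)+\sum_{n\le t}\lambda_nQ_{k,n}\mathbf 1(N_k^\delta>n).$$
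By (5) and $\delta\in\bar{\mathcal D}_\beta$, that term is at most $h\Lambda_t(\delta)+\beta\sum_{n\le t}\lambda_n/\bar\pi_n$. Since $\beta=\theta\alpha$, the sums involving $\lambda_n$ cancel in (6). ∎

*Proof of Corollary 1.* Run $\delta_{\rm M}$ with parameters $\alpha_0$ and $\beta/\alpha_0$. Deactivate all streams at the first time its IADD would exceed $\alpha$.

For each $k$, such an excess at time $n$ requires $\sum_{j\ne k}W_{j,n}\mathbf 1\{\xi_j<\psi(Y_{j,n})\}>\alpha-1$. Under $\mathbb P_k$ these summands are independent, lie in $[0,1]$, and have total mean at most $\alpha_0$. By Bernstein's inequality, the event has probability at most $\exp\{-(\alpha-\alpha_0-1)^2/(2\alpha)\}$. Sum over $k$ and $n\le t$, and apply Theorem 3. ∎

## C Proofs of Results in Section 4.3

### C.1 An embedding lemma

Let $w^1,\dots,w^J$ be vectors of nonnegative integer weights on $\langle K\rangle$, and let the integer $L$ exceed all their entries. Take the prior $\pi_s=\rho(1-\rho)^s$. *Stage* $j$ consists of the times $(j-1)L+1,\dots,jL$.

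Set $X_{k,t}=\mathbf 1(\tau_k<t)$, except at the last $w_k^j$ times of stage $j$, where $X_{k,t}=0$. This is a model of [7] with degenerate Bernoulli densities.

The *load* of $S$ in stage $j$ is $\sum_{k\in S}w^j_k$ for IADD and LFWER. For LFNR it is this sum divided by $|S|\vee1$. For a procedure $\delta$, let $C_j$ be the set it has deactivated by time $jL$ when all observations are zero. This set depends only on the seed. Below, $o(1)$ refers to $\rho\to0$ with the weights fixed, uniformly over procedures.

**Lemma 4.** *Fix $\kappa>0$.*

(a) *$\Lambda_{jL}(\delta)=\mathbb E|C_j|+o(1)$.*

(b) *For small $\rho$, if $\delta\in\mathcal D_{\kappa\rho}$, the complement of $C_j$ has load at most $\kappa$ in stage $j$, a.s. If $\delta\in\bar{\mathcal D}_{\kappa\rho}$, its expected IADD load is at most $\kappa+o(1)$.*

(c) *Let $C_1'\subset\dots\subset C_j'$ be fixed sets whose complements have load at most $\kappa$ in the respective stages. Then $v_{jL}(\kappa\rho)\le|C'_j|+o(1)$.*

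*Proof.* Under $\mathbb P$ and under each $\mathbb P_k$, all observations up to time $JL$ are zero with probability at least $(1-\rho)^{KJL}$. This gives (a).

While the observations of stream $k$ are zero, $W_{k,t}=1-(1-\rho)^i$, where $i$ is the length of its current run of uninformative times. So the risk of $S$ is at most $\rho$ times its load throughout stage $j$. At the end of the stage, the risk divided by $\rho$ converges to the load. There are finitely many sets and stages, and (b) follows.

For (c), deactivate $C_i'$ at the start of stage $i$. Deactivate everything when a one is observed, or after stage $j$. This procedure lies in $\mathcal D_{\kappa\rho}$, and (a) applies. ∎

Within a family of such models with common $K$, $L$ and $\rho$, the set $C_j$ of a causal rule depends only on its seed and on $w^1,\dots,w^j$.

### C.2 Proof of Theorem 4

(i) We embed the online bidding problem [9]. Split the streams into groups $G_1,\dots,G_n$ with $|G_i|=i$, and take $\alpha=(n-\frac12)\rho$.

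For $j=1,\dots,n$, *phase* $j$ has one stage for each tuple $(k_j,\dots,k_n)\in G_j\times\dots\times G_n$. That stage puts weight $j$ on $k_j$, weight $1$ on the other members, and weight $0$ elsewhere. The total weight is $n$, so the stage is satisfied exactly when some member of the tuple is deactivated.

It follows that by the end of phase $j$, some group $G_i$ with $i\ge j$ has been entirely deactivated. Conversely, deactivating $G_j$ at the outset satisfies phases $1,\dots,j$. Let $d(j)$ be the number of streams deactivated by the end of phase $j$ on the zero data. By Lemma 4, a $c$-uniformly optimal procedure has $\mathbb Ed(j)\le cj+o(1)$.

Let $a_1$ be the largest index of a fully deactivated group after phase 1. While $a_i<n$, let $a_{i+1}$ be the largest such index after phase $a_i+1$. This gives $a_1<\dots<a_l=n$. Put $a_0=1$. Then $d(\lceil x\rceil)\ge\sum_ia_i\mathbf 1(x>a_{i-1})$ for $1<x\le n$, and $d(n)\ge\sum_i a_i$. Using $z\ge e\log z$,
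$$\int_1^n\frac{d(\lceil x\rceil)}{x^2}\,dx\ge\sum_{i=1}^l\Big(\frac{a_i}{a_{i-1}}-\frac{a_i}n\Big)\ge e\log n-\frac{d(n)}n .$$
Taking expectations gives $c(\log n+2)\ge e\log n-o(1)$. If $c<e$, this fails for large $n$ and small $\rho$.

(ii) Take $\alpha=3\rho/2$. The first phase has one stage for each $k\ge2$, with weight $1$ on streams $1$ and $k$. The second phase is a single stage with weight $2$ on every $k\ge2$.

After the first phase the optimal loss is at most $1+o(1)$. Keeping stream 1 requires deactivating the other $K-1$ streams. A $c$-uniformly optimal procedure therefore keeps stream 1 with probability at most $c/(K-1)+o(1)$.

Only stream 1 can survive the second phase. At its end, $u_t^*=1/K+o(1)$ and $u_t\le c/\{K(K-1)\}+o(1)$. Choose $K$ large and then $\rho$ small.

(iii) Choose integers $1\le a<f$ with $a/f>1-\theta$ and $f/a>c$. Choose $\kappa\in(f-1,f)$ with $\theta\kappa\ge f-a$, and put $\alpha=\kappa\rho$. Let $K=fM^R$ for large integers $M$ and $R$.

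We construct a random model from a fixed hierarchy of blocks. A level-0 block consists of $f$ streams with distinct colours $1,\dots,f$. A level-$i$ block is the union of $M$ level-$(i-1)$ blocks. It is coloured by applying an independent uniform permutation to the colours of each of them.

For $i=1,\dots,R$, phase $i$ has one stage for every set of $f$ streams that lie in one level-$i$ block and have distinct colours there. The stage puts weight $1$ on this set.

Every such set also has distinct colours in the final colouring. Deactivating $a$ of the final colours at the outset thus leaves load $f-a\le\theta\kappa$ in every stage. At the end of the last phase,
$$v_t(\theta\alpha)\le aK/f+o(1).\tag{7}$$

Now consider a causal rule, and let $x_i$ be its number of active streams after phase $i$ on the zero data, with $x_0=K$. By then it must have deactivated a whole colour class in every level-$i$ block. Otherwise some stage would have had load $f>\kappa$.

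Its active set after phase $i-1$ is independent of the level-$i$ permutations. Condition on this set and on the earlier permutations, and take a level-$i$ block with $x$ active streams. The number of them that receive a given colour is a sum of $M$ independent variables in $[0,M^{i-1}]$. It has mean $x/f$ and variance at most $M^{2i-1}/4$. The minimum over the $f$ colours therefore has mean at least $x/f-\frac12(fM^{2i-1})^{1/2}$.

Summing over the $M^{R-i}$ blocks gives
$$\mathbb Ex_i\le(1-1/f)\,\mathbb Ex_{i-1}+\frac K{2\sqrt{fM}},$$
and hence
$$\frac{\mathbb Ex_R}K\le(1-1/f)^R+\frac12\sqrt{\frac fM}.$$
For large $R$ and $M$, the expected number of deactivated streams, averaged over the models, exceeds $caK/f$. Some model attains at least this average. Lemma 4(a) and (7) finish the proof.

(iv) Let $d$ be a large integer, and put $K=\lfloor d/(1-\theta)\rfloor$ and $\alpha=K!\,\rho/\theta$. Initially all streams are *candidates*. For $n=K,K-1,\dots,d+1$, run a stage with weight $K!/(n-d)$ on each of the $n$ candidates. Then strike a uniformly chosen candidate from the list.

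Deactivating the final $d$ candidates at the outset leaves load $K!$ in every stage. So $v_t(\theta\alpha)\le d+o(1)$ at the end.

By Lemma 4(b), a rule with values in $\bar{\mathcal D}_\alpha$ keeps on average at most $(n-d)/\theta+o(1)$ of the $n$ candidates active. If the rule is causal, the candidate struck next has already been deactivated with probability at least $1-(n-d)/(\theta n)-o(1)$. On average, at most $1/\theta+o(1)$ of the final $d$ candidates remain active. The loss, averaged over the models, is therefore at least
$$d-\frac1\theta+\sum_{n=d+1}^K\Big(1-\frac{n-d}{\theta n}\Big)-o(1).$$
Divide by $d$, and let $\rho\to0$ and then $d\to\infty$. The limit is
$$1+\int_1^{1/(1-\theta)}\Big(1-\frac{x-1}{\theta x}\Big)dx=h(\theta).\qquad∎$$

### C.3 Proofs of the counterexamples

*Proof of Counterexample 1.* Choose an integer $n\ge2$ with $3/(n+1)\le\theta$. Take the geometric prior with parameter $\rho$, and put $\alpha=(n+1)\rho$. Observations take values in $\{0,1,2\}$. There are two kinds of streams:

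- $n$ *weak* streams, with $p=(0,1,0)$ and $q=(0,\frac12,\frac12)$;
- $K-n$ *strong* streams, with $p=(1-\eta,\eta,0)$ and $q=(0,2\eta,1-2\eta)$.

Put $t=\lceil1/\eta\rceil$. We let $\rho\to0$ and then $\eta\to0$. Under each $\mathbb P_k$, with probability tending to one, no stream is post-change by time $t$, and the ones produced by strong streams occur at distinct, non-adjacent times later than $\log_2n$.

The odds satisfy
$$Q_{k,s}=\frac{Q_{k,s-1}+\rho}{1-\rho}\cdot\frac{q(X_{k,s})}{p(X_{k,s})}.$$
On the event above, a weak stream has $W_{k,s}=\rho(1-2^{-s})+O(\rho^2)$. A strong stream has $W_{k,s}=0$ after a zero and $W_{k,s}=2\rho+O(\rho^2)$ after a one.

Each one produced by an active strong stream pushes the risk above $\alpha$, and the myopic rule deactivates exactly that stream. Its loss at time $t$ thus tends to $(K-n)(1-e^{-1})$.

A competitor deactivates the weak streams at time 1, and deactivates everything if its risk would exceed $3\rho\le\theta\alpha$. Its loss tends to $n$. The claim follows with $c_\theta=1/(2n)$. ∎

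*Proof of Counterexample 2.* Apply Lemma 4 with $\kappa=M^2$ to streams $1,2,3$ and $M^2$ further streams. Write the weights as $M^2+x_k$, so that a set $S$ satisfies a stage exactly when $\sum_{k\in S}x_k\le0$. Use three stages, in which all unspecified $x_k$ are zero:

1. $x_1=x_2=1$ and $x_3=-1$.
2. $x_1=-M$, and $x_k=1$ on $M$ of the further streams.
3. $x_2=-M^2$, and $x_k=1$ on all the further streams.

Deactivating stream 2 satisfies the first two stages, so $v_{2L}\le1+o(1)$. Deactivating stream 1 and the $M$ further streams of stage 2 satisfies all three, so $v_{3L}\le M+1+o(1)$.

On the zero data, every procedure in $\mathcal D_{\kappa\rho}$ deactivates stream 1 or stream 2 in the first stage. In the former case it loses at least $M$ streams by stage 2. In the latter it loses at least $M^2$ by stage 3. One of the two cases has probability at least $1/2$. A $c$-uniformly optimal procedure therefore needs $c\ge M^2/\{2(M+1)\}-o(1)$, and $M$ is arbitrary. ∎
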